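\documentclass{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{times,amsmath,amssymb,amsthm,natbib}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\theoremstyle{remark}
\newtheorem{claim}{Claim}
\newcommand{\cure}{\mathrm{cure}}
\newcommand{\red}{\mathrm{red}}
\newcommand{\bmu}{\boldsymbol{\mu}}

\title{A Short Proof of Uniform Dominance\\ for Rising Bandits with Known Horizons}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
In a rising bandit, an arm pays more the more often it is selected, so a learner who knows the horizon can judge whether exploration still has time to pay off.
Song et al.\ (2026) made this precise: on every deterministic Linear-Then-Flat instance and at every horizon, their algorithm CURE-UCB has regret no larger than that of the horizon-agnostic R-ed-UCB.
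Their proof tracks, by recurrences and an induction over the arms, when each algorithm starts exploring each arm.
We give a short, self-contained proof of the full theorem that needs no such tracking.
Once the exploration common to both runs is cancelled, the highest plateau it reveals lies between the average remaining rewards of the two algorithms.
\end{abstract}

\section{Introduction}

Rising Multi-Armed Bandits (RMABs) describe the allocation of a budget among options that improve with use, such as models in training. The size $T$ of the budget is often known, and one would like to know what this information is worth.

\citet{song2026} study the question by comparing two index policies. R-ed-UCB \citep{metelli2022} extrapolates an arm's reward to a single future point and ignores $T$. CURE-UCB averages the same extrapolation over the rounds that remain. The main theorem of \citet[Theorem~5.2]{song2026} says that CURE-UCB is never the worse of the two on deterministic Linear-Then-Flat (LTF) instances.

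The difficulty is that the two runs fall out of step. CURE-UCB explores without interruption and then commits, whereas R-ed-UCB may pause on a known plateau and resume exploring later. The original proof bounds the resulting delay arm by arm. We observe that only the \emph{last} paused round matters. The index of R-ed-UCB grows with the round number, so one index comparison in that round bounds the total length of all the pauses.

This paper contributes the following:
\begin{itemize}
\item We prove the dominance theorem for all numbers of arms, all LTF instances and all horizons (Theorem~\ref{thm:dom}). The proof consists of one claim about the order of exploration and three inequalities, and it uses no outside result.
\item The same argument covers every variant of R-ed-UCB that extrapolates further ahead (Proposition~\ref{prop:ahead}).
\end{itemize}

\section{Related work}

\citet{heidari2016} introduced bandits with increasing concave rewards. \citet{metelli2022} and \citet{fiandri2024} bound the regret under noise, and \citet{amichay2025} treat linear growth. Competitive ratios are studied by \citet{blum2025} and \citet{li2026}. An index that sums a linear extrapolation over the remaining rounds already appears, with rewards capped at one, in \citet{lindner2021}. The guarantees in these works compare a learner with the optimum, rather than with another learner.

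The only earlier proof of the dominance theorem that we know is that of \citet[Appendix~D]{song2026}. It establishes four claims: (1) arms are explored in order of slope; (2) an exact description of the final selection counts of CURE-UCB; (3) R-ed-UCB finishes all but the last arm that it starts; and (4) every arm explored by CURE-UCB is also explored by R-ed-UCB. The fourth claim is the technical core. It sets up recurrences for the starting times of the arms and bounds the delays by induction. A two-case comparison, which uses the delay bound again, ends the proof.

We retain the elementary parts of that argument and prove them here. Our Claim~\ref{clm:order} combines their first claim with the observations on index movement that open their second. Cancelling common selections is also their idea, and so is the optimism argument in our Case~1. What is new is to cancel up to the end of the \emph{shorter} exploration, whichever algorithm it belongs to, and to use the last pause of R-ed-UCB in Case~2. This removes their fourth claim with its recurrences and induction, as well as the need for the final selection counts.

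\section{Problem Formulation}

There are $K$ arms and $T$ rounds, and one arm is selected per round. Rewards are deterministic: the $n$-th selection of arm $i$ pays $\mu_i(n)$. We set $\mu_i(0):=0$ and $\gamma_i(n):=\mu_i(n+1)-\mu_i(n)$, and write $N_{i,t}$ for the number of selections of arm $i$ in the first $t$ rounds.

\paragraph{Regret Minimization}
On the instance $\bmu=(\mu_1,\dots,\mu_K)$, a policy $\pi$ has cumulative reward and regret
\begin{equation}
V(\pi,T):=\sum_{i=1}^{K}\sum_{n=1}^{N_{i,T}}\mu_i(n),
\qquad
Reg_{\bmu}(\pi,T):=\max_{\pi'}V(\pi',T)-V(\pi,T).
\end{equation}
Comparing the regrets of two policies thus amounts to comparing their cumulative rewards.

\section{Algorithms}

We take both algorithms in the form compared by \citet{song2026}, with no noise and a window of length one ($\sigma=\epsilon=0$ in their notation). They share an initialization that selects each arm once. In each round $t>K$ they select an arm of largest index. Writing $n=N_{i,t-1}$ for the count in the algorithm's own run, the indices of CURE-UCB, denoted $\pi_0^{\cure}$, and R-ed-UCB, denoted $\pi_0^{\red}$, are
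\begin{align}
B_i^{\cure}(t)&:=\mu_i(n)+\frac{T-t+2}{2}\,\gamma_i(n-1),\\
B_i^{\red}(t)&:=\mu_i(n)+(t-n)\,\gamma_i(n-1).\label{eq:red}
\end{align}

\section{Analysis}

We begin with the class of instances.

\begin{definition}[LTF instance, \citealp{song2026}]
An instance is \emph{Linear-Then-Flat} if $\mu_i(n)=\min\{b_i,a_in\}$ for every arm $i$, with slope $a_i\in(0,1)$, plateau $b_i\in(0,1]$, and $c_i:=b_i/a_i\in\mathbb{N}$.
\end{definition}

Label the arms so that $a_1\ge\dots\ge a_K$. We call arm $i$ \emph{open} while it has been selected at most $c_i$ times, and \emph{closed} afterwards, when the learner has seen a zero increment. If open arms of equal slope are tied, both algorithms prefer the smaller label. All other ties may be broken arbitrarily. This convention is implicit in Claim~1 of \citet{song2026}, and it cannot simply be dropped.\footnote{Take $K=2$, $T=3$, $a_1=a_2=b_1=1/2$ and $b_2=1$. Both algorithms face a tie in round $3$. If CURE-UCB could take arm $1$ while R-ed-UCB takes arm $2$, it would earn $1/2$ less.}

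\begin{theorem}[Uniform dominance, \citealp{song2026}]\label{thm:dom}
For every deterministic LTF instance $\bmu$ and every finite horizon $T$,
\begin{equation}
Reg_{\bmu}(\pi_0^{\cure},T)\le Reg_{\bmu}(\pi_0^{\red},T).
\end{equation}
\end{theorem}

The idea is that both algorithms work through the same list of exploratory selections. Cancel the part that both complete, and let $p$ be the highest plateau it reveals. If CURE-UCB stops there, its index certifies that no continuation averages more than $p$. If it goes on, then all the remaining selections of R-ed-UCB are pauses worth at most $p$. These are so few that CURE-UCB earns at least $p$ in each of the same number of final rounds. Appendix~\ref{app:dom} contains the complete proof.

The proof uses little about R-ed-UCB, so it also gives the following.

\begin{proposition}[Extrapolating further ahead]\label{prop:ahead}
Theorem~\ref{thm:dom} remains true if the factor $t-n$ in \eqref{eq:red} is replaced by $f(t)-n$, for any function $f$ with $f(t)\ge t$ for all $t\le T$.
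\end{proposition}

For example, $f\equiv T$ gives a competitor that knows the horizon but aims at the terminal reward $\mu_i(T)$. CURE-UCB dominates it too. The verification is in Appendix~\ref{app:ahead}.

\section{Conclusion}

Uniform dominance follows from a common order of exploration and a single separating reward level. Like the original proof, ours relies on deterministic rewards that grow linearly from zero, since this is what makes the order common. The regret bound of \citet{song2026} for noisy concave rewards is a separate result, which we have not revisited.

\appendix

\section{Proof of Theorem~\ref{thm:dom}}\label{app:dom}

Assume $T>K$, since otherwise the two runs coincide. A closed arm $i$ pays $b_i$ and has index $b_i$ under both algorithms. An open arm $i$ with $n$ previous selections has $\mu_i(n)=a_in$ and $\gamma_i(n-1)=a_i$, so
\begin{equation}\label{eq:open}
B_i^{\cure}(t)=a_i\Bigl(n+\frac{T-t+2}{2}\Bigr),
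\qquad
B_i^{\red}(t)=a_it.
\end{equation}
A \emph{probe} is a selection of an open arm after initialization. It takes $c_i$ probes to close arm $i$.

\begin{claim}\label{clm:order}
Under either algorithm, every probe goes to the open arm with the smallest label. Moreover, CURE-UCB never probes after it has selected a closed arm.
\end{claim}

\begin{proof}
For R-ed-UCB this is immediate from \eqref{eq:open}. Under CURE-UCB, from one round to the next, the index of a closed arm is constant, that of an unselected open arm strictly falls, and that of a probed arm that stays open strictly rises. Hence no probe follows the selection of a closed arm, and a probed arm keeps being selected until it closes. In particular, whenever CURE-UCB starts probing a new arm, all open arms have $n=1$. Their indices are then proportional to their slopes, so it takes the smallest label.
\end{proof}

Let $e$ be the smaller of the total numbers of probes in the two runs. By Claim~\ref{clm:order}, the initialization and the first $e$ probes select the same arms and earn the same rewards in both runs. Call the other $D:=T-K-e$ selections of each run \emph{residual}. For CURE-UCB they occupy the last $D$ rounds.

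If $D=0$ we are done. Otherwise, let $1,\dots,m$ be the arms closed by the first $e$ probes. A run with exactly $e$ probes spends all its residual selections on these arms, so $m\ge1$. Put $p:=\max_{i\le m}b_i$. We show that
\[
\text{residual reward of R-ed-UCB}\;\le\;Dp\;\le\;\text{residual reward of CURE-UCB}.
\]

\medskip\noindent
\textit{Case 1: CURE-UCB makes exactly $e$ probes.}

In each of its last $D$ rounds, CURE-UCB selects a closed arm of largest index and earns $p$. In particular, all its indices in round $T-D+1$ are at most $p$.

The residual selections of R-ed-UCB on arms $i\le m$ pay at most $p$ each. Suppose it makes $k$ residual selections of an arm $i>m$, where $1\le k\le D$, following $n$ selections of that arm shared by both runs. Their average reward is at most
\begin{equation}
\frac1k\sum_{l=1}^{k}a_i(n+l)\;\le\;a_i\Bigl(n+\frac{D+1}{2}\Bigr)\;=\;B_i^{\cure}(T-D+1)\;\le\;p.
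\end{equation}

\medskip\noindent
\textit{Case 2: CURE-UCB makes more than $e$ probes.}

Now $K>m\ge1$, and R-ed-UCB makes exactly $e$ probes, so each of its residual selections pays at most $p$. The last of them occurs in a round $t\ge D+K\ge D+2$. In that round it prefers a closed arm to every arm $i>m$, all of which are open. Therefore
\begin{equation}\label{eq:pause}
a_i(D+2)\;\le\;a_it\;\le\;p\qquad\text{for all } i>m.
\end{equation}

We check that CURE-UCB earns at least $p$ in every round $u\ge T-D+1$. Arms $1,\dots,m$ are closed by then, so if it selects a closed arm, that arm has index, and hence reward, at least $p$. Otherwise it probes an arm $i>m$ with, say, $n$ previous selections. By Claim~\ref{clm:order}, its probes of arm $i$ are consecutive, so the first took place in round $u-n+1$. At that point arm $i$ had been selected once and arms $1,\dots,m$ were already closed. Thus
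\begin{equation}
2p\;\le\;2B_i^{\cure}(u-n+1)\;=\;a_i(n+T-u+3)\;\le\;a_in+a_i(D+2)\;\le\;a_in+p,
\end{equation}
where the last step is \eqref{eq:pause}. The probe therefore pays $\mu_i(n+1)\ge\mu_i(n)=a_in\ge p$.

\medskip
In both cases $V(\pi_0^{\red},T)\le V(\pi_0^{\cure},T)$, which proves the theorem. \qed

\section{Proof of Proposition~\ref{prop:ahead}}\label{app:ahead}

The modified index equals $a_if(t)$ on an open arm and $b_i$ on a closed arm. Appendix~\ref{app:dom} uses the value of $B_i^{\red}$ on open arms twice. Claim~\ref{clm:order} needs it to be a common positive multiple of the slopes, which is still the case. Inequality~\eqref{eq:pause} now follows from $a_it\le a_if(t)\le p$. The rest of the proof is unchanged. \qed

\end{document}
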